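# Statistical and computational rates for the additive part of a sparse partially linear model, under planted clique hypotheses

Claude

*Autonomous unpublished manuscript*

**Summary**

We study estimation of the additive part of a partially linear model with $s$ nonzero coefficients among $p$, and $r$ nonzero components of smoothness $m$ among $q$. The design is unknown, well conditioned and light tailed. All dimensions are powers of the sample size $n$, in the range where the model can be estimated consistently, and $p$ is polynomially larger than $s^2$. Up to logarithms, the linear part adds $(s/n)^2$ to the minimax squared error. We construct a polynomial-time estimator, debiased by semidefinite programming, for which it adds $\min(s/n,\rho)$, where $\rho$ is the squared detection radius of the additive class at noise level $s/n$.

No polynomial-time estimator improves the resulting rate by a power of $n$, provided that a planted clique problem is hard. The hypothesis needed is the bipartite conjecture when $r$ is bounded or comparable to $q$, the classical conjecture when $rs\ge n$ and $q\ge n$, and a three-way analogue otherwise. For one component with $m=2$, the oracle rate is attainable up to sparsity exponent $3/5$. Under the bipartite conjecture, the threshold for polynomial time is $11/20$.

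KEY WORDS: Additive models; Debiasing; Oracle rate; Planted clique; Semidefinite programming; Sparsity.

Short Title: Computational limits in semiparametric additive models

## 1 Introduction

In a sparse linear model, one coefficient can be estimated much more accurately than the whole vector. The squared error for the vector is of order $s\log p/n$. Debiasing reduces the effect of the other coefficients to the square of this quantity (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Cai and Guo (2017) showed that a term of this second order is unavoidable for confidence intervals when the design law is unknown. The optimal procedures are convex programs.

Additive models have a similar property. With a fixed number of components, each can be estimated as if the others were known (Horowitz et al., 2006). For sparse additive models, Koltchinskii and Yuan (2010) and Raskutti et al. (2012) obtained rates for the whole regression function. Gregory et al. (2021) obtained oracle behavior for one component by debiasing, assuming fewer than $\sqrt n$ nonzero terms and sparsity of certain projections.

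Du, Cheng and Liang (2012) combined the two structures and proposed selecting variables in both parts. Their error bound for the nonparametric components contains the full estimation error of the linear part. So do the later high dimensional bounds of Müller and van de Geer (2015) and Yu, Levine and Cheng (2019), and the latter also state a matching lower bound. Under our conditions this first-order term is not a statistical barrier: exhaustive search reduces it to second order, in probability (Proposition 2.1). This leaves the question of how much of the reduction can be computed.

We answer this question for well-conditioned, light-tailed designs whose dimensions are powers of $n$. (i) We give a polynomial-time debiasing method whose squared bias grows like the square root of the dimension of the target, whereas the coordinatewise bound grows linearly. For a single component it attains the oracle rate beyond $s=\sqrt n$, with no smoothness or sparsity of $E(\mathbf x\mid\mathbf t)$. (ii) For $p$ polynomially larger than $s^2$, we prove that its exponent, combined with that of the Lasso, is the best possible in polynomial time under planted clique hypotheses. (iii) Under the bipartite hypothesis, it follows that the oracle rate can be attainable and yet computationally out of reach, even with one smooth function.

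Planted clique reductions were developed for sparse principal components by Berthet and Rigollet (2013), for submatrix detection by Ma and Wu (2015), and for sparse canonical correlation by Gao et al. (2017). We use Gaussianization, cloning and rotation devices from this literature; see Brennan et al. (2018). Our semidefinite constraint is modeled on the dual of the relaxation of d'Aspremont et al. (2007). In regression, Zhang et al. (2014) found a computational gap for prediction with ill-conditioned designs. The closest work is Xie and Huang (2026), on separation rates and computational barriers for testing one linear functional in sparse regression. Our gap concerns estimation of a function, and our hard designs are asymptotically orthonormal.

Section 2 presents the estimators and their rates. Section 3 gives the computational lower bounds, and Section 4 works out two examples. Conditions and proofs are in the Appendix.

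## 2 Method

We observe $n$ independent copies of $(\mathbf t,\mathbf x,y)\in[0,1]^q\times\mathbb R^p\times\mathbb R$, where
$$y=\mathbf x'\beta+\sum_{k=1}^q f_k(t_k)+\epsilon,\qquad \int_0^1f_k=0. \tag{2.1}$$
At most $s$ entries of $\beta$ and $r$ of the $f_k$ are nonzero, and each $f_k$ lies in a Sobolev ball of order $m$. Let $\mathcal P$ be the class of laws satisfying Conditions (C1)–(C5) in the Appendix. These ask for polynomial dimensions, sub-Gaussian $\mathbf x$ and $\epsilon$, eigenvalues bounded above and below, and a moment inequality for additive functions of $\mathbf t$.

Write $\|f\|^2=\sum_k\int_0^1f_k^2$. An estimator *attains* the rate $R$ if $\|\hat f-f\|^2=O_P(R)$ uniformly over $\mathcal P$. Put $L=\log n$ and
$$\eta=\frac sn,\qquad \nu=\min(r,\sqrt q),\qquad R_0=rn^{-2m/(2m+1)},\qquad \rho=r\Big(\frac{\nu\eta^2}{r}\Big)^{4m/(4m+1)}.$$
Here $R_0$ is the oracle rate, for known $\beta$. Up to logarithms, $\rho$ is the squared radius for detecting a sparse additive signal in white noise of level $\eta$ (Kotekal and Gao, 2023). The two rates of interest are
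$$R_{\rm stat}=R_0+\eta^2,\qquad R_{\rm comp}=R_0+\min(\eta,\rho).$$
With $K_0=n^{1/(2m+1)}$ and $K_*=\{r/(\nu\eta^2)\}^{2/(4m+1)}$, both of the order of positive powers of $n$,
$$R_0=rK_0/n=rK_0^{-2m},\qquad \rho=rK_*^{-2m}=\nu K_*^{1/2}\eta^2. \tag{2.2}$$

For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_\infty$ is the largest absolute entry. For $v\in\mathbb R^n$, $\|v\|_n=\|v\|/\sqrt n$.

### 2.1 Initial Estimate by the Lasso

Let $\phi_1,\phi_2,\ldots$ be a uniformly bounded orthonormal basis of the functions with integral zero, such that for $K\ge m$,
$$\sum_{j>K}\langle f_k,\phi_j\rangle^2\le CK^{-2m},\qquad \sum_{j>K}|\langle f_k,\phi_j\rangle|\le CK^{1/2-m}. \tag{2.3}$$
One is constructed in the Appendix.

Given integers $K\le K_1$, let $\mathbf z\in\mathbb R^P$, $P=p+qK_1$, consist of $\mathbf x$ and all $\phi_j(t_k)$ with $j\le K_1$. Let $\theta$ be the corresponding true coefficients, $Z$ the design matrix, and $\hat\Sigma=Z'Z/n$. Our target is the subvector $\alpha=(\alpha_1,\ldots,\alpha_q)$ of $\theta$ holding the first $K$ coefficients of each component. An estimate of $\alpha$ gives an estimate of $f$ through the basis. The initial estimate is
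$$\tilde\theta\in\arg\min_\vartheta\big\{\|\mathbf y-Z\vartheta\|_n^2+4\lambda\|\vartheta\|_1\big\},\qquad \lambda=L^3/\sqrt n. \tag{2.4}$$
With $K=K_1=\lceil K_0\rceil$ it attains $L^6(R_0+\eta)$, by Lemma A.2.

### 2.2 Correction by Exhaustive Search

As a benchmark, we debias in every direction separately and combine the results by a standard net argument. Take $K=K_1=\lceil K_0\rceil$. For each set of $\min(2r,q)$ components, take a minimal $1/2$-net of the unit vectors supported on their coordinates. Let $\mathcal N$ be the union of these nets.

For $u\in\mathcal N$, let $w_u$ be the vector of least norm with $\|Z'w_u/n-u\|_\infty\le\lambda$, or zero if there is none. Put
$$\hat\ell_u=u'\tilde\theta+w_u'(\mathbf y-Z\tilde\theta)/n.$$
Let $\hat\alpha$ minimize $\max_{u\in\mathcal N}|\hat\ell_u-u'\hat\alpha|$ among vectors supported on at most $r$ components.

**PROPOSITION 2.1.** *Under (C1)–(C5), this estimator attains $R_0+L^{12}\eta^2$. If also $p\ge s^2n^c$ for some $c>0$, then no estimator attains a rate that is $o(R_{\rm stat})$.*

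The net has superpolynomial size even when $q=1$.

### 2.3 Correction by Semidefinite Programming

Suppose that $J$ coefficients are debiased at once. The remaining bias is $Hh$, where $h=\tilde\theta-\theta$ and $H$ has entries of order $n^{-1/2}$, up to logarithms. Controlling these entries gives only $\|Hh\|^2\lesssim J\|h\|_1^2/n$. We also constrain the inner products between the columns of $H$, which replaces $J$ by $\sqrt J$.

Take $K=\lceil\min(K_0,K_*)\rceil$, and divide $\alpha$ into blocks as follows.

- If $q\le r^2$, use a single block of size $J=qK$, and set $K_1=K$.
- If $q>r^2$, use the $q$ blocks $\alpha_k$ of size $J=K$, and set $K_1=rK$.

Put $B=\max(J,K_1)$, and let $\kappa$ be the constant in the conditions.

Step 1. Compute $\tilde\theta$ from (2.4).

Step 2. For each block, let $\Pi$ be the $J\times P$ matrix selecting its coordinates. Using only the design, find $W\in\mathbb R^{n\times J}$ and a symmetric matrix $M$ such that, with $H=W'Z/n-\Pi$,
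$$\|W\|^2\le3\kappa n,\qquad H'H\preceq\frac{L^3B}{n}(\hat\Sigma+I)+M,\qquad \|M\|_\infty\le\frac{L^3\sqrt J}{n}. \tag{2.5}$$
Set $W=0$ if no solution is found.

Step 3. Estimate the block by $\Pi\tilde\theta+W'(\mathbf y-Z\tilde\theta)/n$. Collect the results in $\check\alpha$.

Step 4. Obtain $\hat\alpha$ by keeping the $r$ components with the largest $\|\check\alpha_k\|$ and setting the others to zero.

**THEOREM 2.2.** *Suppose that (C1)–(C5) hold. If $\max(R_0,\rho)=O(\eta)$, Steps 1–4 attain $R_0+L^9\rho$. Otherwise the Lasso of Section 2.1 attains $L^6R_{\rm comp}$. In every case, a polynomial-time estimator attains $L^9R_{\rm comp}$. Condition (C5) is not needed when $q\le r^2$.*

### 2.4 Computational Issues

Algorithms may be randomized and are given $n,p,q,r,s$. Estimates are returned as finite lists of basis coefficients. As is customary, real arithmetic, elementary functions, and Gaussian or uniform draws have unit cost; see Ma and Wu (2015) for discretization.

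By Schur complements, (2.5) is a system of linear matrix inequalities. The solution in Lemma A.3 has slack in every constraint. Thus, with probability tending to one, the feasible set contains a ball of radius $n^{-C}$, and the ellipsoid method finds a solution in polynomial time. It suffices to minimize (2.4) to within $1/n$, which adds $1/n$ to the basic inequality in Lemma A.2.

## 3 Computational Lower Bounds

In each problem below, the null law consists of independent fair bits. Under the alternative, the bits in a uniformly chosen region are set to one.

- **(H1)** The bits are the edges of a graph on $N$ vertices, and the region is a clique on $k$ vertices.
- **(H2)** The bits form an $N_2\times N_3$ matrix, and the region is $T_2\times T_3$ with $|T_i|=k_i$.
- **(H3)** The bits form an $N_1\times N_2\times N_3$ array, and the region is $T_1\times T_2\times T_3$ with $|T_i|=k_i$.

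Each hypothesis makes the following assertion about its problem. Suppose that every ambient size is of the order of a positive power of $n$, and that $k\le N^{1/2-c}$, or $k_i\le N_i^{1/2-c}$ for all $i$, with $c>0$ fixed. Then no polynomial-time test has both error probabilities tending to zero.

Hypothesis (H1) is the classical planted clique conjecture. Hypothesis (H2) is the bipartite conjecture with unequal sides of Brennan and Bresler (2020). Hypothesis (H3) is the three-way analogue, which we introduce as an additional assumption. Section A.5 shows that it passes the usual low-degree check.

**THEOREM 3.1.** *Suppose that (C1)–(C5) hold and $p\ge s^2n^c$ for some $c>0$. Assume one of the following:*

*(a) (H1), together with $rs\ge n$ and $q\ge n$;*

*(b) (H2), together with $r=O(1)$ or $r\asymp q$;*

*(c) (H3), if neither $r=O(1)$ nor $r\asymp q$.*

*Then, for every $\delta>0$, no polynomial-time estimator attains $n^{-\delta}R_{\rm comp}$. If moreover $R_0=O(\min(\eta,\rho))$, no polynomial-time test of $f=0$ against $\|f\|^2\ge n^{-\delta}\min(\eta,\rho)$ has errors tending to zero uniformly over $\mathcal P$.*

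Cases (b) and (c) cover all $r$ and $q$. Under these hypotheses, Theorems 2.2 and 3.1 therefore determine the polynomial-time exponent.

The testing statement bears on model selection. When $\min(\eta,\rho)$ is polynomially larger than $R_{\rm stat}$, exhaustive search estimates signals of this size with vanishing relative error. A polynomial-time selector cannot even decide reliably whether any nonparametric component is present.

## 4 Two Examples

The first example includes the ordinary partially linear model. For bounded $r$,
$$R_{\rm stat}\asymp n^{-2m/(2m+1)}+(s/n)^2,\qquad R_{\rm comp}\asymp n^{-2m/(2m+1)}+(s/n)^{8m/(4m+1)}.$$

**COROLLARY 4.1.** *Suppose that (C1)–(C5) hold, $r$ is bounded, $s\asymp n^\sigma$ and $p\ge s^2n^c$ for some $c>0$. Put*
$$\sigma_{\rm comp}=\frac12+\frac1{8m+4},\qquad \sigma_{\rm stat}=\frac12+\frac1{4m+2}.$$
*The oracle rate $n^{-2m/(2m+1)}$ is*

*(i) attained in polynomial time if $\sigma<\sigma_{\rm comp}$;*

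*(ii) attainable, but under (H2) not in polynomial time, if $\sigma_{\rm comp}<\sigma<\sigma_{\rm stat}$;*

*(iii) unattainable if $\sigma>\sigma_{\rm stat}$.*

This follows by comparing exponents in the three preceding results. In (i), replace $s$ by $\max(s,\lceil\sqrt n\rceil)$, so that the first case of Theorem 2.2 applies. For $m=2$, the first-order bound gives the oracle rate only for $\sigma<1/5$, and the coordinatewise debiasing bound only for $\sigma<1/2$. The thresholds above are $11/20$ and $3/5$.

The second example has many components and needs only the classical conjecture. Take $m=2$, $s=\lceil n^{0.7}\rceil$, $r=\lceil n^{0.3}\rceil$, $q=n$ and $p=n^2$. Exhaustive search attains the oracle rate $n^{-1/2}$, and the Lasso attains $L^6n^{-0.3}$. Under (H1), no polynomial-time method improves the exponent $0.3$. Here the first-order cost of the linear part cannot be avoided in polynomial time, although it is not statistically necessary.

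## 5 Discussion

Under the stated conditions and hypotheses, a sparse linear part imposes two different costs on the additive part. The statistical cost is $\eta^2$. The computational cost is a squared detection radius at noise level $\eta$, capped at $\eta$.

The upper bounds and Proposition 2.1 use no complexity assumption, whereas Theorem 3.1 is conditional. We do not know whether (H2) and (H3) can be replaced by (H1) throughout. We have not optimized the logarithms, and the estimators use $m,r,s$ and $\kappa$. Adaptive tuning, a faster substitute for (2.5), and the optimal rates when $p\le s^2$ are left open.

## Appendix

Constants $C$ and $c$ depend only on $m$, $\kappa$ and the growth rates of the dimensions. "With high probability" means with probability tending to one, uniformly over $\mathcal P$. For a random vector $\xi$, write $\|\xi\|_{(\ell)}=(E\|\xi\|^\ell)^{1/\ell}$.

### A.1 Conditions and Four Lemmas

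Fix an integer $m\ge1$ and a constant $\kappa$ exceeding a sufficiently large absolute constant.

(C1) At most $s$ entries of $\beta$ are nonzero, and $\|\beta\|_\infty\le\kappa$. At most $r$ of the $f_k$ are nonzero, and $\int_0^1\{f_k^2+(f_k^{(m)})^2\}\le1$.

(C2) Each of $p,q,r,s$ has the exact order of a fixed nonnegative power of $n$. Also $r\le q$, $\eta\to0$ and $R_0\to0$.

(C3) The error has mean zero and is independent of $(\mathbf x,\mathbf t)$. For all $\ell\ge2$ and unit vectors $u$, both $\|\epsilon\|_{(\ell)}$ and $\|u'\mathbf x\|_{(\ell)}$ are at most $\kappa\sqrt\ell$.

(C4) For all $b\in\mathbb R^p$ and all square-integrable $g_k$ with integral zero,
$$\kappa^{-1}(\|b\|^2+\|g\|^2)\le E\Big\{\mathbf x'b+\sum_kg_k(t_k)\Big\}^2\le\kappa(\|b\|^2+\|g\|^2).$$

(C5) For all $\ell\ge2$ and all bounded vector-valued $F_k$ with integral zero,
$$\Big\|\sum_kF_k(t_k)\Big\|_{(\ell)}\le\kappa\ell\Big\{\Big(\sum_k\int_0^1\|F_k\|^2\Big)^{1/2}+\max_k\sup_t\|F_k(t)\|\Big\}.$$

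Given (C4), inequality (A.3) below yields (C5), with a larger constant, whenever the $t_k$ can be split into boundedly many families of independent variables. In particular, (C5) holds for bounded $q$. For independent uniform $t_k$ it holds with an absolute constant.

To construct the basis, let $\mathcal S_j$ be the piecewise polynomials of degree less than $m$ on $2^j$ equal intervals. Start with the nonconstant Legendre polynomials in $\mathcal S_0$. If $\chi_1,\ldots,\chi_m$ is an orthonormal basis of $\mathcal S_1\ominus\mathcal S_0$, then the functions $\sum_i\pm\chi_l(2^jt-i)$, with signs from the rows of a Hadamard matrix, form a uniformly bounded orthonormal basis of $\mathcal S_{j+1}\ominus\mathcal S_j$. List these in order of $j$. The $L_2$ distance from $f_k$ to $\mathcal S_j$ is at most $C2^{-jm}$. This gives the first bound in (2.3), and Cauchy–Schwarz on dyadic blocks gives the second.

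We use three published inequalities. First, let $\mathcal G$ be a class of functions bounded by $b$, with worst-case Rademacher complexity $\mathcal R$. Theorem 1 of Srebro et al. (2010), applied to squared loss, gives with probability at least $1-1/n$
$$Eg^2\le2\|g\|_n^2+C(L^3\mathcal R^2+b^2L/n)\quad\text{for all }g\in\mathcal G. \tag{A.1}$$
Second, for independent $v_i\in\mathbb R^J$ with $\|v_i\|^2\le b$ and $Ev_iv_i'\preceq\kappa' I$, the matrix Chernoff bound (Tropp, 2012) gives
$$\Pr\Big(\Big\|\sum_{i\le n}v_iv_i'\Big\|>2\kappa' n\Big)\le J(e/4)^{\kappa' n/b}. \tag{A.2}$$
Third, for vector martingale differences $D_i$ and $\ell\ge2$, Theorem 4.1 of Pinelis (1994) gives
$$\Big\|\sum_iD_i\Big\|_{(\ell)}\le C\sqrt\ell\,\Big\|\sum_iE_{i-1}\|D_i\|^2\Big\|_{(\ell/2)}^{1/2}+C\ell\,\Big\|\max_i\|D_i\|\Big\|_{(\ell)}. \tag{A.3}$$

In the first three lemmas, $K$ and $K_1$ are chosen as in Section 2.2 or 2.3.

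**LEMMA A.1.** *With high probability, $\|v\|\le2\sqrt\kappa\|Zv\|_n+\lambda\|v\|_1$ for all $v\in\mathbb R^P$.*

*Proof.* By (C3), there is $b=C\sqrt L$ with $\Pr(\|\mathbf z\|_\infty>b)\le(nP)^{-4}$. Let $\bar{\mathbf z}=\mathbf z1\{\|\mathbf z\|_\infty\le b\}$. With high probability no observation is changed by this truncation. By (C4) and Cauchy–Schwarz, $E(v'\bar{\mathbf z})^2\ge\|v\|^2/(2\kappa)$ for large $n$.

The class $\{v'\bar{\mathbf z}:\|v\|_1\le1\}$ has $\mathcal R\le b\sqrt{2\log(2P)/n}$. Hence (A.1) and homogeneity give
$$\|v\|^2\le4\kappa\|Zv\|_n^2+CL^5\|v\|_1^2/n.\qquad\square$$

Write $\mathbf y=Z\theta+\mathbf e+\boldsymbol\epsilon$, where $\mathbf e$ is the truncation error of the series. By (C4) and (2.3),
$$\|\mathbf e\|_n^2=O_P(rK_1^{-2m}). \tag{A.4}$$

**LEMMA A.2.** *Let $h=\tilde\theta-\theta$ and $\Delta=\lambda^2(s+rK)+rK^{-2m}$. If $\Delta\to0$, then*
$$\|Zh\|_n^2+\|h\|^2+\lambda\|h\|_1=O_P(\Delta).$$

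*Proof.* This is the usual Lasso argument. Let $A$ consist of the support of $\beta$ and the first $K$ coordinates of each nonzero component. By (2.3), $\lambda\|\theta_{A^c}\|_1\le C\lambda rK^{1/2-m}\le C\Delta$. With high probability $\|Z'\boldsymbol\epsilon/n\|_\infty\le\lambda$. Comparing the objective at $\tilde\theta$ and $\theta$ then gives
$$\tfrac12\|Zh\|_n^2+2\lambda\|h\|_1\le2\|\mathbf e\|_n^2+8\lambda\|\theta_{A^c}\|_1+8\lambda|A|^{1/2}\|h\|.$$
Bound $\|h\|$ by Lemma A.1. Since $\lambda^2|A|\le\Delta\to0$, rearranging gives $\|Zh\|_n^2+\lambda\|h\|_1=O_P(\Delta)$. A second use of Lemma A.1 bounds $\|h\|^2$. $\square$

**LEMMA A.3.** *If $B\le n^{1-c}$, then with high probability (2.5) is feasible for every block.*

*Proof.* Choose $\ell=C_0L$ with $C_0\ge1$ so large that $e^{-\ell}\le(n^2qP^2)^{-1}$. A variable exceeds $e$ times its $\ell$th moment norm with probability at most $e^{-\ell}$. This permits all the union bounds below.

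Fix a block. Put $\Sigma=E\mathbf z\mathbf z'$ and $V=\Pi\Sigma^{-1}\mathbf z$. Then
$$EV\mathbf z'=\Pi,\qquad EVV'\preceq\kappa I.$$
The matrix $\Pi\Sigma^{-1}$ has operator norm at most $\kappa$ and Frobenius norm at most $\kappa\sqrt J$. Write $V=A\mathbf x+\sum_kF_k(t_k)$, and let $l\ge2$. By (C3), $\|A\mathbf x\|_{(l)}\le C\sqrt{lJ}$.

If $q\le r^2$, the vector of all basis functions has norm at most $C\sqrt J$, and hence so does $\sum_kF_k(t_k)$. If $q>r^2$, apply (C5), using $\sum_k\int\|F_k\|^2\le\kappa^2J$ and $\sup_t\|F_k(t)\|\le C\sqrt{K_1}$. In both cases,
$$\|V\|_{(l)}\le Cl\sqrt B. \tag{A.5}$$

Let $W$ have rows $V_i'$. By (A.5), $\max_i\|V_i\|^2\le CL^2B$ with high probability. Applying (A.2) to the vectors truncated at this level gives $\|W\|^2\le2\kappa n$.

Put $\Xi_i=V_i\mathbf z_i'-\Pi$. Then
$$H'H=\frac1{n^2}\sum_i\Xi_i'\Xi_i+M,\qquad M=\frac1{n^2}\sum_{i\ne j}\Xi_i'\Xi_j.$$
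Since $\Xi_i'\Xi_i\preceq2\|V_i\|^2\mathbf z_i\mathbf z_i'+2I$, the first term is at most $CL^2B(\hat\Sigma+I)/n$.

It remains to bound $M$. Let $\xi_{ia}$ be column $a$ of $\Xi_i$. It has mean zero, and $\|\xi_{ia}\|_{(\ell)}\le CL^{3/2}\sqrt B$. For a unit vector $u$, splitting at $z_a^2=CL$ gives
$$E(u'\xi_{ia})^2\le CL\,E(u'V)^2+\|V\|_{(4)}^2\big[Ez_a^41\{z_a^2>CL\}\big]^{1/2}\le C'L. \tag{A.6}$$
In particular $E\|\xi_{ia}\|^2\le CLJ$. Since $\ell\ge L$, the $\ell$th moment norm of a maximum of $n$ variables is at most $e$ times the largest of their norms. Therefore (A.3) gives, for $S_{i,b}=\sum_{j\le i}\xi_{jb}$,
$$\|S_{i,b}\|_{(\ell)}\le CL\sqrt{nJ}+CL^{5/2}\sqrt B\le C'L\sqrt{nJ}.$$

The variables $D_i=\xi_{ia}'S_{i-1,b}$ are martingale differences. By (A.6), $E_{i-1}D_i^2\le CL\|S_{i-1,b}\|^2$. By independence, $\|D_i\|_{(\ell)}\le CL^{5/2}\sqrt{BnJ}$. Applying (A.3) again,
$$\Big\|\sum_iD_i\Big\|_{(\ell)}\le CL^2n\sqrt J+CL^{7/2}\sqrt{BnJ}\le C'L^2n\sqrt J.$$
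The entry $n^2M_{ab}$ is the sum of this martingale and the one with $a$ and $b$ interchanged. Thus $\|M\|_\infty\le CL^2\sqrt J/n$ for all blocks, with high probability. $\square$

The last lemma turns a Gaussian matrix into a regression sample.

**LEMMA A.4.** *Let $K\ge1$, $q'\le q$ and $J=q'K\le n^{1-c}$. There is a polynomial-time randomized map from $(1+J)\times p$ matrices to samples of size $n$ with the following property. Let the input $G$ have independent normal entries of unit variance and mean $(a,u')'\mathbf 1_S'$. Suppose that $0\le a\le1$, $|S|\le s$, and $u\in(\mathbb R^K)^{q'}$ has $r'\le r$ nonzero blocks, with*
$$\eta r'K\|u\|_\infty^2\to0,\qquad \eta^2K^{2m+1}\|u\|_\infty^2\to0. \tag{A.7}$$
*Then the output is within total variation $o(1)$ of a sample from a law in $\mathcal P$ with*
$$\|f\|=\frac{|S|\,a\,\|u\|}{4n+|S|a^2}. \tag{A.8}$$
*The map does not depend on $a$, $u$ or $S$.*

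*Proof.* Fix a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. Put $\psi_j(t)=\sqrt K\psi(Kt-j+1)$ for $j\le K$. Draw independent $y_i\sim N(0,1)$ and $\mathbf t_i$ uniform on $[0,1]^q$. Let $\Psi$ have rows $(y_i,(\psi_j(t_{ik}))_{k\le q',\,j\le K})$. By (A.2) and the law of large numbers, $\|\Psi\|^2\le4n$ with high probability.

On this event, choose $Q$ with $QQ'=I-\Psi\Psi'/(4n)$ and set
$$X=\Psi G/(2\sqrt n)+QG_0,$$
where $G_0$ is a fresh standard Gaussian matrix. Otherwise set $X=0$. Up to total variation $o(1)$, the output consists of independent copies of
$$\mathbf x=\frac{ay+g(\mathbf t)}{2\sqrt n}\,\mathbf 1_S+\boldsymbol\xi,\qquad g(\mathbf t)=\sum_kg_k(t_k),\quad g_k=\sum_ju_{kj}\psi_j.$$
Here $\mathbf t$, $y$ and $\boldsymbol\xi\sim N(0,I_p)$ are independent.

Put $\omega=1+|S|a^2/(4n)$. Completing the square shows that, given $(\mathbf x,\mathbf t)$, the response is normal with variance $1/\omega$ and mean
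$$\frac{a}{2\omega\sqrt n}\sum_{j\in S}x_j-\frac{|S|a}{4n\omega}\,g(\mathbf t).$$
This is model (2.1) with an independent error, and it gives (A.8). Both $g_k$ and $g_k^{(m)}$ have $L_2$ norm at most $CK^{m+1/2}\|u\|_\infty$, so (A.7) gives (C1).

Finally, $\mathbf x=\zeta v+\boldsymbol\xi$, where $v$ is a unit vector and $\zeta=\{|S|/(4n)\}^{1/2}(ay+g)$. By Hoeffding's lemma, the squared sub-Gaussian norm of $\zeta$ is at most $C\eta(1+r'K\|u\|_\infty^2)\to0$. Hence (C3) holds, and (C4) holds with both constants tending to one. Condition (C5) holds because the $t_k$ are independent and uniform. $\square$

### A.2 Proof of Proposition 2.1

The compact convex set
$$\{Z'w/n+v:\ \|w\|_n\le2\sqrt\kappa,\ \|v\|_\infty\le\lambda\}$$
has support function $2\sqrt\kappa\|Z\cdot\|_n+\lambda\|\cdot\|_1$. On the event of Lemma A.1 it therefore contains the unit ball. Thus every $w_u$ satisfies its constraint and $\|w_u\|_n\le2\sqrt\kappa$. Now
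$$\hat\ell_u-u'\alpha=(u-Z'w_u/n)'h+w_u'(\mathbf e+\boldsymbol\epsilon)/n.$$
The weights depend only on the design, and $\log|\mathcal N|\le CrK$. Lemma A.2, (A.4) and a sub-Gaussian union bound give
$$\max_{u\in\mathcal N}|\hat\ell_u-u'\alpha|=O_P(\Delta+R_0^{1/2}),\qquad \Delta\asymp L^6(\eta+R_0).$$
Since $\hat\alpha-\alpha$ is supported on at most $2r$ components,
$$\|\hat\alpha-\alpha\|\le2\max_{u\in\mathcal N}|u'(\hat\alpha-\alpha)|\le4\max_{u\in\mathcal N}|\hat\ell_u-u'\alpha|.$$
Truncation of the series adds $O(R_0)$ to the squared error, and $L^{12}R_0^2=o(R_0)$. This proves the upper bound.

For the lower bound $R_0$, take $\beta=0$, standard normal $\mathbf x$ and $\epsilon$, and uniform $\mathbf t$, all independent. With $K=\lceil K_0\rceil$, let $f_k=cK^{-m-1/2}\sum_j\pm\psi_j$ for $k\le r$. The Varshamov–Gilbert bound gives $2^{rK/8}$ sign patterns at mutual squared distance of order $R_0$. Their Kullback–Leibler divergences are at most $Cc^2rK$, so Fano's lemma applies for small $c$.

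For the lower bound $\eta^2$, we use a mixture in the manner of Cai and Guo (2017). Apply Lemma A.4 with $K=q'=a=u=1$ and $S$ uniform among sets of size $s$. The chi-squared divergence of the input from pure noise is
$$Ee^{2|S\cap S'|}-1\le(1+e^2s/p)^s-1\to0,$$
where $S'$ is an independent copy of $S$. The two outputs are therefore indistinguishable, although one has $f=0$ and the other has $\|f\|\asymp\eta$. $\square$

### A.3 Proof of Theorem 2.2

If $\max(R_0,\rho)$ is not $O(\eta)$, then $\eta=O(R_{\rm comp})$ by (C2), and Lemma A.2 proves the claim.

Now suppose that $\max(R_0,\rho)=O(\eta)$. By (2.2),
$$rK\le Cs,\qquad rK^{-2m}\le\max(R_0,\rho)\le C\eta,\qquad \nu\sqrt K\eta^2\le C\rho.$$
Thus $\Delta=O(L^6\eta)$. We first check that
$$B\le n^{1-c},\qquad B\le Cs\sqrt J. \tag{A.9}$$
If $q>r^2$, then $B=rK\le Cs$, and both bounds hold. If $q\le r^2$, then $B=J\le r^2K\le Cs^2/K$, which gives the second bound. In this case also $J=\nu^2K\le C\eta^{-2}$. The geometric mean of these two bounds on $J$ is $Cn/\sqrt K$, which gives the first.

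Lemma A.3 now applies. The error in a block is
$$-Hh+W'\mathbf e/n+W'\boldsymbol\epsilon/n.$$
By (2.5), Lemma A.2 and (A.9), simultaneously for all blocks,
$$\|Hh\|^2\le\frac{L^3B}{n}\big(\|Zh\|_n^2+\|h\|^2\big)+\frac{L^3\sqrt J}{n}\|h\|_1^2=O_P(L^9\sqrt J\eta^2).$$

Let $U$ be the union of the true and the selected components, so $|U|\le2r$. Since $\hat\alpha$ is a best approximation to $\check\alpha_U$ with $r$ components,
$$\|\hat\alpha-\alpha\|\le2\|\check\alpha_U-\alpha_U\|.$$
The set $U$ meets either one block of size $qK$ or at most $2r$ blocks of size $K$. The three error terms contribute to $\|\check\alpha_U-\alpha_U\|^2$ as follows.

- The terms $Hh$ contribute $O_P(L^9\nu\sqrt K\eta^2)=O_P(L^9\rho)$.
- Each block has $\|W'\mathbf e/n\|^2\le3\kappa\|\mathbf e\|_n^2$. By (A.4) and the choice of $K_1$, the total is $O_P(rK^{-2m})$ in both cases.
- Let $W_k$ be the $K$ columns belonging to component $k$. Conditionally on the design, a net and a union bound give $\max_k\|W_k'\boldsymbol\epsilon/n\|^2=O_P\{(K+\log q)/n\}$. The total is $O_P(rK/n)$.

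Adding the truncation error $O(rK^{-2m})$ gives $O_P(R_0+L^9\rho)$. $\square$

### A.4 Proof of Theorem 3.1

Put $\rho_*=\min(\eta,\rho)$. If $\rho_*=O(R_0)$, the estimation claim follows from Proposition 2.1. We may therefore assume $R_0=O(\rho_*)$. An estimator attaining $n^{-\delta}R_{\rm comp}$ then gives a consistent test at separation $n^{-\delta/2}\rho_*$, by thresholding $\|\hat f\|$. It suffices to prove the testing claim. Let $\gamma>0$ be small.

**From bits to Gaussians.** Put $\mu=1/L$, and let $\varphi_\mu$ be the $N(\mu,1)$ density. On $[-L/2,L/2]$ we have $\varphi_\mu\le2\varphi_0$. Replace each one by a draw from the density proportional to $\varphi_\mu$ on this interval. Replace each zero by a draw from the density proportional to $2\varphi_0-\varphi_\mu$ on it. Both draws can be made by rejection sampling.

The normalizing constants are $1+O(e^{-L^2/10})$, and there are polynomially many bits. Up to total variation $o(1)$, fair bits thus become independent $N(0,1)$ variables and planted bits become independent $N(\mu,1)$ variables.

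**Cases (b) and (c).** We may assume $\rho=O(\eta)$. Otherwise, replace $(r,q)$ by $(\lfloor r^\tau\rfloor,\lfloor q^\tau\rfloor)$, with $\tau\in(0,1)$ chosen so that $\rho\asymp\eta$. Such a $\tau$ exists because $\rho=o(\eta)$ at $\tau=0$. This replacement preserves cases (b) and (c), decreases $R_0$, and only restricts the alternatives that we use.

Take $K=\lceil K_*\rceil$. In case (b), put $w=r$ and $N_1=k_1=1$. In case (c), put
$$w=\lfloor r^2/\nu^2\rfloor,\qquad N_1=\lfloor\nu^2/w\rfloor,\qquad k_1=\lfloor N_1^{1/2-\gamma}\rfloor.$$
Here $N_1\asymp(\nu^2/r)^2$ is of the order of a positive power of $n$. In both cases,
$$w\asymp r^2/\nu^2,\qquad N_1w\le q,\qquad k_1w\le r.$$
Set $N_2=wK$, $k_2=\lfloor N_2^{1/2-\gamma}\rfloor$, $N_3=p$ and $k_3=s$. Then
$$J:=N_1N_2\asymp\nu^2K,\qquad k:=k_1k_2\asymp J^{1/2-\gamma},\qquad \sqrt J\eta^2\asymp\rho.$$

Since $R_0=O(\rho)$, we have $K=O(K_0)$ and hence $rK/n\le C\nu\sqrt K\eta^2$. Thus $\eta^2\ge c\sqrt K/n$. It follows that $s\ge\sqrt n$ for large $n$, and that
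$$J\le C\eta^{-2}\le Cn/\sqrt K\le n^{1-c}.$$
The sizes therefore meet the requirements of (H2) or (H3), and of Lemma A.4.

Gaussianize the array and arrange it as a $J\times p$ matrix $Y$. With fresh standard noise $Y_0$, form the two independent matrices $(Y\pm Y_0)/\sqrt2$. Take the sum of the rows of the first, divided by $\sqrt J$, as the top row of $G$. For the other rows, multiply the second matrix by $I_{N_1}\otimes O$, where $O$ is a uniformly random orthogonal matrix of order $N_2$.

Under the null, $G$ is pure noise. Under the alternative, given the planted sets and $O$, it has the form in Lemma A.4 with $q'=N_1w$ and
$$S=T_3,\qquad a=\frac{\mu k}{\sqrt{2J}},\qquad u=\frac{\mu}{\sqrt2}\,\mathbf 1_{T_1}\otimes O\mathbf 1_{T_2},\qquad r'\le k_1w.$$
The vector $O\mathbf 1_{T_2}$ is uniform on a sphere of radius $\sqrt{k_2}$. Hence $\|u\|_\infty^2\le k_2/N_2$ with high probability. On this event,
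$$\eta r'K\|u\|_\infty^2\le\eta k\le CJ^{-\gamma},$$
$$\eta^2K^{2m+1}\|u\|_\infty^2\le N_2^{-\gamma}\eta^2K^{2m+1/2}w^{-1/2}\le CN_2^{-\gamma}.$$
So (A.7) holds, and (A.8) gives
$$\|f\|^2\asymp\eta^2\mu^4k^3/J\asymp\rho J^{-3\gamma}L^{-4}.$$
For $3\gamma<\delta$ this exceeds $n^{-\delta}\rho_*$. A consistent polynomial-time test would thus contradict (H2) or (H3).

**Case (a).** Here $\eta\ge cR_0\ge cr/n\ge c/s$, so $s\ge c\sqrt n$. Take a graph on $N=\lfloor s^2n^\gamma\rfloor\le p$ vertices, with planted clique size $s$. Fix disjoint vertex sets $A_0,A_1,A_2$ with
$$|A_0|=|A_2|=\lfloor N/3\rfloor,\qquad |A_1|=\lfloor n^{1-\gamma}\rfloor.$$
By Chebyshev's inequality, a planted clique $T$ satisfies, with high probability,
$$|T\cap A_0|\asymp|T\cap A_2|\asymp s,\qquad |T\cap A_1|\asymp n^{-2\gamma}/\eta.$$
The last quantity tends to infinity for small $\gamma$, and is eventually at most $r$ because $rs\ge n$.

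Gaussianize the edges between $A_0\cup A_1$ and $A_2$. The top row of $G$ is the sum of the rows in $A_0$, divided by $|A_0|^{1/2}$. The other rows are those in $A_1$. Pad with noise to obtain $p$ columns.

Under the null, $G$ is again pure noise. Under the alternative it has the form in Lemma A.4, with $K=1$, $q'=|A_1|\le q$ and
$$S=T\cap A_2,\qquad a\asymp\mu n^{-\gamma/2},\qquad u=\mu\mathbf 1_{T\cap A_1}.$$
Condition (A.7) holds, and (A.8) gives $\|f\|^2\asymp\eta n^{-3\gamma}L^{-4}$. For $3\gamma<\delta$, a consistent polynomial-time test would contradict (H1). $\square$

### A.5 A Low-Degree Check of (H3)

Code the bits as $\pm1$. The Fourier coefficient of the likelihood ratio at a set of entries is the probability that the set lies in the planted box. The squared norm of its part with degrees $1,\ldots,D$ is therefore $E\sum_{d=1}^D\binom Xd$, where $X$ counts the entries shared by two independent boxes.

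If the largest of the three side overlaps is $j$, then $X\le j^3$. This occurs with probability at most $\sum_i(k_i^2/N_i)^j\le3n^{-cj}$. The squared norm is thus at most
$$3\sum_{j\ge1}n^{-cj}\min\{2^{j^3},(1+j^3)^D\}.$$
For $D\le L^{4/3}$ this tends to zero: use the first entry of the minimum when $j\le L^{2/5}$, and the second otherwise. Every polynomial of such degree with null mean zero and variance one consequently has mean $o(1)$ under the alternative. This supports (H3) but does not prove it.
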